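# Zero-Knowledge Verification of Farness: A Threshold for One Prover, and None for Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canonne, Polgar, Singh, Thyagarajan and Yang showed that a verifier with constantly many samples can be convinced, in honest-verifier statistical zero knowledge, that a distribution on $[k]$ is $\varepsilon_2$-far from uniform rather than $\varepsilon_1$-close, provided $\varepsilon_1<\varepsilon_2^2$. We prove that this is the true threshold for one prover: if $\varepsilon_1>\varepsilon_2^2$, no such protocol exists, even with $k^{o(1)}$ rounds and unlimited communication. We then remove the threshold by adding a second prover, who need not know the distribution. For every $\varepsilon_1<\varepsilon_2$, our protocol has one round, error $\delta$, and optimal sample complexity $O(\log(1/\delta)/(\varepsilon_2-\varepsilon_1)^2)$. It also verifies farness of two distributions when each prover knows only one of them, which answers an open question of Canonne et al.

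## 1 Introduction

The owner of a dataset may want to convince a buyer that the data has some statistical feature without giving the data away. Chiesa and Gur [CG18] modelled such exchanges as interactive proofs: a prover, Merlin, knows a distribution $p$ on $[k]$, and a verifier, Arthur, can only sample from it. In their model, verifying that $p$ is uniform already costs Arthur $\Omega(\sqrt k)$ samples.

Canonne, Polgar, Singh, Thyagarajan and Yang [CPS+26] observed that the opposite claim is far cheaper. By their main theorem, Merlin can prove in statistical zero knowledge that $p$ is $\varepsilon_2$-far from uniform, as opposed to $\varepsilon_1$-close, whenever $\varepsilon_1<\varepsilon_2^2$. For error $\delta$, Arthur takes $\mathrm{polylog}(1/\delta)$ samples, with an exponent that grows as $\varepsilon_1$ approaches $\varepsilon_2^2$. They also let two provers, Merlin and Nimue, each holding one distribution, prove that the two are far apart. That protocol is not statistical zero knowledge, and they ask for one that is.

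Without zero knowledge, any gap $\varepsilon_1<\varepsilon_2$ suffices. The square enters through the Polarization Lemma [SV03], and for distributions given by circuits it has recently been removed [HL26]. This suggests the following question.

> *Can farness be verified in zero knowledge, with $O(1)$ samples, for every $\varepsilon_1<\varepsilon_2$?*

The answer depends on the number of provers.

### 1.1 Our contributions

**Theorem 1** (Two provers; informal version of Theorem 14). *For every $\varepsilon_1<\varepsilon_2$, farness has a one-round, two-prover, statistical zero-knowledge protocol with error $\delta$ in which Arthur takes $O(\log(1/\delta)/(\varepsilon_2-\varepsilon_1)^2)$ samples.*

For $\varepsilon_2\le 0.9$ this many samples are needed even without zero knowledge (Proposition 17). In the case of non-uniformity, Nimue knows nothing about $p$ and only shares random coins with Merlin. Our second result shows that she is nevertheless needed.

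**Theorem 2** (One prover; informal version of Theorems 7 and 8). *Fix $\varepsilon_1<\varepsilon_2$, and consider single-prover statistical zero-knowledge protocols for non-uniformity.*

- *If $\varepsilon_1<\varepsilon_2^2$, one round and $O(\log(1/\delta))$ samples suffice.*
- *If $\varepsilon_1>\varepsilon_2^2$ and $\delta$ is a small constant, one-round protocols need $k^{\Omega(1)}$ samples. Protocols with $\mathrm{polylog}(k)$ rounds need $\Omega(\log k/\log\log k)$ samples, and those with $k^{o(1)}$ rounds need $\omega(1)$.*

**Samples versus circuits.** The lower bound places no limit on communication or running time. It allows any simulator, including one that draws more samples than Arthur. Thus the theorem of [HL26] has no constant-sample analogue, within this range of rounds, when only samples are available.

### 1.2 Definitions

We use the model of [CPS+26]. Write $d$ for total variation distance and $u_k$ for the uniform distribution on $[k]$. In the *farness* problem, $(p,q)$ is a yes-instance if $d(p,q)\ge\varepsilon_2$ and a no-instance if $d(p,q)\le\varepsilon_1$. *Non-uniformity* is the case $q=u_k$.

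Arthur has private coins and sample access to the input. A single prover knows the whole input. With two provers, Merlin knows $p$ and Nimue knows $q$. They share a random string that Arthur does not see, and they cannot communicate. In one *round*, Arthur sends a message to each prover and receives the replies.

**Definition 3.** Arthur's *view* consists of his coins, his samples and all messages. A protocol has *zero-knowledge error* $\delta$ if some simulator, given only sample access to the input, outputs on every yes-instance a view within distance $\delta$ of the honest one. It has *error* $\delta$ if, in addition:

- (Completeness) on yes-instances, the honest provers make Arthur accept with probability at least $1-\delta$;
- (Soundness) on no-instances, no provers make him accept with probability above $\delta$.

As in [CPS+26], the simulator may take a constant factor more samples than Arthur, and zero knowledge refers to the honest verifier. A two-prover protocol is *perfect HIPO zero knowledge* if each prover's view of an honest execution can be simulated exactly from that prover's distribution and Arthur's number of samples.

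## 2 Related Work

Herman and Rothblum [HR22] verify all label-invariant properties with about $\sqrt k$ samples. Goldreich, Herman and Rothblum [GHR25] study farness when the honest prover is also limited to samples. Neither work concerns zero knowledge.

The closest predecessor of Theorem 2 is due to Holenstein and Renner [HR05]. They showed that *oblivious polarization*, which concatenates samples according to a random pattern, is possible exactly when $\varepsilon_1<\varepsilon_2^2$. Our single-prover protocol adapts their method of adding noise and hashing, and we claim only its explicit sample bound. Berman, Degwekar, Rothblum and Vasudevan [BDRV19] use similar noise to handle inverse-polynomial $\varepsilon_2^2-\varepsilon_1$.

Our lower bound starts from the comparison between bit flips and erasures that underlies [HR05]. The new difficulty is to treat arbitrary interactive protocols and arbitrary simulators. Deriving a cheating prover from a simulator goes back to [For89, AH91]. We also use the conditioning argument of [Mon08, RT12] and the smoothing method of Liu, van Handel and Verdú [LvHV18].

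Ben-Or, Goldwasser, Kilian and Wigderson [BGKW88] introduced a second prover to obtain unconditional zero knowledge, and one-round versions appear in [LS95, DFK+92]. In those works all parties know the statement. Here the statement involves a secret of Arthur's and a private input of each prover. We combine three standard tools: private simultaneous messages [FKN94], cut-and-choose, and the resilience of inner-product sharing to leakage [CG88, DDV10].

### 2.1 Future directions

Our results leave two cases undecided.

**Open Question 1.** What happens for one prover when $\varepsilon_1=\varepsilon_2^2$?

**Open Question 2.** For $\varepsilon_1>\varepsilon_2^2$ and constant $\delta$, are $k^{\Omega(1)}$ samples needed regardless of the number of rounds?

## 3 Preliminaries

Information quantities are in nats. On inputs in $\{\pm1\}$, the channel $\mathrm{BSC}_a$ flips its input with probability $(1-a)/2$. The channel $\mathrm{BEC}_a$ reveals its input with probability $a$ and erases it otherwise. Channels act independently on coordinates.

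**Lemma 4** (Erasures are less noisy than flips [KM77, AG76]). *For any jointly distributed $U$ and $X\in\{\pm1\}^n$,*
$$I(U;\mathrm{BSC}_a(X))\le I(U;\mathrm{BEC}_{a^2}(X)).$$

*Proof.* For $n=1$ this is the strong data processing inequality $I(U;\mathrm{BSC}_a(X))\le a^2I(U;X)$ of [AG76]. In general, replace one channel at a time and apply it conditionally on the other outputs. ∎

**Lemma 5** (Reverse hypercontractivity). *Let $X\in\{\pm1\}^n$ have independent coordinates, let $X'=\mathrm{BSC}_\rho(X)$ with $0<\rho<1$, and let $t=(1-\rho)/2$. For every $F\ge0$,*
$$\mathbb E\ln \mathbb E[F(X')\mid X]\ \ge\ \tfrac1t\ln\mathbb E[F(X')^t].$$

*Proof.* For a product measure $\nu=\bigotimes_j\nu_j$, put $\mathcal T=\bigotimes_j((1-t)\mathrm{Id}+t\,\mathbb E_{\nu_j})$. Mossel, Oleszkiewicz and Sen [MOS13] prove that $\mathbb E_\nu\ln\mathcal TF\ge\frac1t\ln\mathbb E_\nu F^t$.

Let $\nu$ be the law of $X'$. All transition probabilities of $\mathrm{BSC}_\rho$ are at least $t$, so on coordinate $j$ it equals $t\nu_j+(1-t)\mathcal K_j$ for a Markov kernel $\mathcal K_j$. This kernel maps the law of $X_j$ to $\nu_j$. Now $\mathbb E[F(X')\mid X]=(\bigotimes_j\mathcal K_j)\mathcal TF(X)$, and Jensen's inequality finishes the proof. ∎

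**Lemma 6** (Private simultaneous messages [FKN94, IK02]). *Let $\Psi(y,y')$ be computed by a Boolean formula. There are maps $\mathrm{Enc},\mathrm{Enc}',\mathrm{Dec}$, computable in time polynomial in its size, such that*
$$\mathrm{Dec}(\mathrm{Enc}(y;R),\mathrm{Enc}'(y';R))=\Psi(y,y')\quad\text{for all }y,y',R.$$
*For a uniform bit string $R$, the joint law of the two encodings depends only on $\Psi(y,y')$ and can be sampled from that value.*

## 4 Verifying non-uniformity with one prover

### 4.1 Below the threshold

**Theorem 7.** *Let $\varepsilon_1<\varepsilon_2^2$, $g=1-\varepsilon_1/\varepsilon_2^2$ and $\delta\in(0,1)$. Farness, and hence non-uniformity, has a one-round single-prover protocol with error $\delta$ and sample complexity*
$$n=\left\lceil \frac{1024\ln(2/\delta)}{g^3\varepsilon_2^2}\right\rceil .$$

Put $\lambda=\sqrt{g/8}$ and $E=n\lambda^2\varepsilon_2^2/2$, so that $E\ge64\ln(2/\delta)/g^2$. Let $\ell$ be the least integer with $2^\ell\ge(2/\delta)2^ne^{-(1-g/4)E}$.

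> **Algorithm 1.**
> 1. Arthur picks a uniform $U\in\{\pm1\}^n$ and sets $b=\mathrm{BSC}_\lambda(U)$. He draws $x_i\sim p$ if $b_i=1$ and $x_i\sim q$ otherwise. He sends $x$, a pairwise independent hash function $h$ with $\ell$ output bits, and $h(U)$.
> 2. Merlin sets $y_i=1$ if $p(x_i)\ge q(x_i)$ and $y_i=-1$ otherwise. He returns some $U'$ with $h(U')=h(U)$ and $\langle U',y\rangle\ge(1-g/8)\lambda\varepsilon_2n$, if there is one.
> 3. Arthur accepts if $U'=U$.

*Proof.* **Completeness.** The signs $U_iy_i$ are independent with mean $\lambda\, d(p,q)\ge\lambda\varepsilon_2$. By Hoeffding's inequality, $U$ misses Merlin's threshold with probability at most $e^{-g^2E/64}\le\delta/2$. By the same inequality, at most $2^ne^{-(1-g/4)E}$ strings meet the threshold. Hence another such string collides with $U$ under $h$ with probability at most $\delta/2$.

**Soundness.** Let $\phi=(p-q)/(p+q)$. On a no-instance, $\mathbb E\phi(x_i)^2\le\mathbb E|\phi(x_i)|\le\varepsilon_1$. The posterior probability of $U$ given $x$ is $2^{-n}\Lambda$, where $\Lambda=\prod_i(1+\lambda\phi(x_i)U_i)$.

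Let $t=g/8$. For $z^2\le t$, the binomial series gives
$$\tfrac12\left((1+z)^{1+t}+(1-z)^{1+t}\right)\le1+\frac{t(1+t)}{2(1-t)}z^2.$$
Therefore $\mathbb E\Lambda^t\le\exp\left(t\frac{1+t}{1-t}(1-g)E\right)\le e^{t(1-5g/7)E}$. By Markov's inequality, $\Lambda>e^{(1-g/2)E}$ has probability at most $e^{-3g^2E/112}\le\delta/2$.

Given $x$ and $h$, a deterministic prover has at most $2^\ell$ possible answers. So he wins while $\Lambda\le e^{(1-g/2)E}$ with probability at most $2^{\ell-n}e^{(1-g/2)E}\le(4/\delta)e^{-gE/4}\le\delta/2$.

**Zero knowledge.** The simulator runs Arthur and answers $U'=U$. Its error is at most the completeness error. ∎

### 4.2 Above the threshold

**Theorem 8.** *Fix $\varepsilon_2^2<\varepsilon_1<\varepsilon_2$. There is $c>0$ such that the following holds for all large $k$. Take an $r$-round single-prover protocol for non-uniformity with completeness $2/3$, soundness $1/3$ and zero-knowledge error $\delta$. Suppose that Arthur and the simulator each take at most $m$ samples, and that $K=\max(m,r,\lceil\ln k\rceil)$ is at most $k^{1/40}$. Then:*

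1. *$\delta\ge c$ or $m\ge c\ln k/\ln K$;*
2. *$\delta\ge c/m$;*
3. *if $r=1$, then $\delta\ge c$.*

In our yes-instances, the probability of an element gives Merlin a noisy hint of whether Arthur has sampled it. In our no-instances, the hint is sometimes absent but otherwise reliable. By Lemma 4, the second kind of hint is more informative. It would let a cheater imitate Merlin if the transcript were independent of the noise given Arthur's samples.

Zero knowledge does not imply this independence, because Merlin may leak anything that the simulator's *spare* samples explain. We show that the spare samples hardly affect Merlin's belief about Arthur's samples (Lemmas 10 and 11). We then build a prover who acts only on that belief (Lemmas 12 and 13).

**Conventions.** Implicit constants depend only on $\varepsilon_1,\varepsilon_2$, and $o(1)$ refers to $k\to\infty$. By padding, Arthur receives exactly $s\ge1$ samples $Z$ at the start, and the simulator receives exactly $m\ge s$. This at most doubles $m$, so $K\le k^{1/36}$ afterwards. We treat tuples as sets when convenient.

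The transcript is $T=(A_1,M_1,\dots,A_r,M_r,A_{r+1})$, where $A_{r+1}$ is Arthur's verdict. Let $T_i$ be the part preceding $M_i$. A transcript or prefix $T$ occurs with probability $f_T(z)g_T$. Here $f_T(z)$ is the probability that Arthur, holding $z$, sends his messages when answered as in $T$, and $g_T$ is the analogous quantity for the prover's strategy $g$.

Choose constants $a,\rho,\gamma\in(0,1)$ with $\rho^2a>\varepsilon_2$ and $a^2+\gamma<\varepsilon_1$. Set
$$\eta=K^{-6},\qquad J=\left\lfloor\frac{\ln k}{36\ln K}\right\rfloor\ge1,\qquad W_j=\eta^{-3j}\le\sqrt k\quad(1\le j\le J).$$
Let $\xi=\delta$ if $r=1$, and $\xi=\min(\delta+m/J,\ m\delta)$ otherwise. All three assertions follow once we show that $\xi=\Omega(1)$.

**The hard instances.** Each $y\in[k]$ gets a label from one of two laws, $\mu_+$ and $\mu_-$. A label has a *type* $H_y$, distributed as follows.

| | heavy of level $j\in[J]$ | light | dead |
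|---|---|---|---|
| $\mu_+$ | $\gamma/J$ | $1-\gamma$ | $0$ |
| $\mu_-$ | $\gamma/(JW_j)$ | $1-\gamma$ | the rest, $\gamma-o(1)$ |

A light label also has a *symbol* $\sigma_y$, which under $\mu_\pm$ is the output of a channel $\mathsf C$ on input $\pm1$. We use the two channels
$$\mathsf C_{\rm yes}=\mathrm{BSC}_{\rho^2a},\qquad \mathsf C_{\rm no}=\mathrm{BEC}_{a^2}\circ\mathrm{BSC}_\rho .$$

A labelling $\theta=(H,\sigma)$ defines weights $w_y=\mu_+(\theta_y)/\mu_-(\theta_y)$ and a distribution $p_\theta\propto w$, taken to be arbitrary if $w=0$. Heavy elements have weight $W_j$ and dead elements have weight $0$. The weights of light elements lie between two positive constants.

We say $\theta$ is *planted at $z$* if its labels are independent, with law $\mu_+$ on $z$ and $\mu_-$ elsewhere. It is *unplanted* if $z$ is empty.

**Lemma 9.** *For either channel and any $n\le K$, the following laws of $(\theta,z)$ are within distance $O(K^{-8})$:*

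- *(i) $\theta$ is unplanted and $z\sim p_\theta^{\otimes n}$;*
- *(ii) $z$ is a uniform $n$-tuple of distinct elements and $\theta$ is planted at $z$.*

*Except with probability $O(K^{-8})$, an unplanted $\theta$ gives a yes-instance under $\mathsf C_{\rm yes}$ and a no-instance under $\mathsf C_{\rm no}$.*

*Proof.* Under $\mu_-$, a weight has mean $1$ and variance at most $\sqrt k$. Let $\bar w$ be the average weight. On the support of (ii), the ratio of (i) to (ii) is
$$\bar w^{-n}\prod_{j<n}(1-j/k)\ \ge\ 1-n^2/k-n(\bar w-1)_+.$$
Under (ii), $\mathbb E(\bar w-1)_+\le nk^{-1/2}+k^{-1/4}=O(K^{-9})$. This proves the first claim.

Next, $d(p_\theta,u_k)$ is within $|\bar w-1|/2$ of $\frac1{2k}\sum_y|w_y-1|$. The latter has variance $O(k^{-1/2})$ and mean
$$d(\mu_+,\mu_-)=\gamma-o(1)+(1-\gamma)\,d(\mathsf C(1),\mathsf C(-1)).$$
This is at least $\rho^2a-o(1)$ for $\mathsf C_{\rm yes}$ and at most $\gamma+a^2$ for $\mathsf C_{\rm no}$. Chebyshev's inequality gives the second claim. ∎

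Until the final step we use $\mathsf C_{\rm yes}$. Consider two experiments.

- **Real ($\mathsf R$).** Draw $(\theta,Z)$ as in (ii) with $n=s$. Run Arthur on $Z$ with the honest prover for $p_\theta$, or with any prover if $p_\theta$ is not a yes-instance.
- **Simulated ($\mathsf S$).** Draw $(\theta,Y)$ as in (ii) with $n=m$. Read $(Z,T)$ from the simulator's output on the samples $Y$.

By Lemma 9, the two laws of $(\theta,Z,T)$ are within $\delta'=\delta+K^{-2}$. In $\mathsf S$, conditionally on $(Y,Z,T)$, the labelling is still planted at $Y$.

In $\mathsf R$, whatever prover is used, the law of $Z$ given $(\theta,T_i)$ is
$$\Pi_i^\theta(z)\ \propto\ f_{T_i}(z)\prod_{y\in z}w_y\tag{1}$$
on tuples of distinct elements. We take (1) as the definition of $\Pi_i^\theta$ in every experiment. If its right side vanishes identically, $\Pi^\theta_i$ is the point mass on the empty tuple.

**Lemma 10** (The posterior avoids spare samples). *In $\mathsf S$, let $Y'=Y\setminus Z$ and let $D$ be the set of light elements of $Y'$. With probability $1-O(\xi)-o(1)$, we have $Z\subseteq Y$ and*
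$$\Pi_i^\theta(z\cap D\ne\emptyset)\le2m\eta\quad\text{for all }i\le r.\tag{2}$$

*Proof.* An element of $Z\setminus Y$ is dead with probability $\gamma-o(1)$, whereas in $\mathsf R$ no element of $Z$ is dead. So $\Pr_{\mathsf S}[Z\not\subseteq Y]=O(\delta')$.

Define the odds
$$o_y=\max_{i\le r}\frac{\Pi_i^\theta(y\in z)}{\Pi_i^\theta(y\notin z)}\in[0,\infty].$$
With $T$ and all other labels fixed, $o_y$ is proportional to $w_y$ as long as $w_y>0$.

Let $\mathcal F$ be the event that $o_y\ge1/\eta$ for some $y\notin Z$. For each $i$, at most $2s$ elements have odds that large. In $\mathsf R$, each of them is missing from $Z$ with conditional probability at most $\eta$. Hence $\Pr_{\mathsf R}[\mathcal F]\le2rs\eta$ and $\Pr_{\mathsf S}[\mathcal F]\le2\delta'$.

We now bound the probability that (2) fails in three ways.

*The bound $O(m\delta')$.* Condition on $(Y,Z,T)$. If (2) fails for $\theta$, choose $y\in D$ with $o_y\ge\eta$. Making $y$ heavy, at any level, multiplies $w_y$ by at least $\eta^{-2}$ and so produces a labelling in $\mathcal F$. These $J$ labellings have total probability at least $\gamma\Pr[\theta]$, and each labelling arises from at most $2m$ choices of $\theta$. So the failure probability is at most $(2m/\gamma)\Pr_{\mathsf S}[\mathcal F]=O(m\delta)+o(1)$.

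*The bound $O(\delta'+m/J)$.* Let $\mathcal G$ be the event that some heavy $y\in Y'$ has $o_y\ge\eta$. Given the other labels, at most one level of $y$ puts $o_y$ in $[\eta,1/\eta)$. Thus $\Pr[\mathcal G]\le\Pr[\mathcal F]+m/J$.

Generate $\theta$ in two stages. First draw $\bar\theta$, planted at $Y$ but conditioned on all of $Y'$ being light. Then promote each element of $Y'$, independently with probability $\gamma$, to a uniformly random heavy level. Let $\mathcal B$ be the event that $\Pi_i^{\bar\theta}(z\cap Y'\neq\emptyset)\ge\eta$ for some $i$.

Suppose $\mathcal B$ holds with index $i$. Each tuple meeting $Y'$ contains a promoted element with probability at least $\gamma$. So with probability at least $\gamma/2$, the tuples containing a promoted element have $\Pi_i^{\bar\theta}$-mass at least $\gamma\eta/2$. Promotion multiplies their weights by $\Omega(\eta^{-3})$ and leaves the other tuples unchanged, so they then carry at least half of $\Pi_i^\theta$. Some promoted element therefore has marginal at least $1/(2m)\ge\eta$, and $\mathcal G$ holds. This shows that $\Pr[\mathcal B]\le(2/\gamma)\Pr[\mathcal G]$.

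Now suppose neither $\mathcal G$ nor $\mathcal B$ holds. The tuples containing a promoted element have $\Pi_i^\theta$-mass at most $m\eta$. The other tuples meeting $Y'$ have mass at most $\eta$, since promotion preserves their weights and does not decrease the normalizing sum. So (2) holds.

*The bound $\delta+o(1)$ when $r=1$.* By Lemma 9, we may take $\theta$ unplanted and $Y\sim p_\theta^{\otimes m}$. Discarding probability $o(1)$, fix $\theta$ with $\bar w\ge1/2$, so that $\max_yp_\theta(y)\le2/\sqrt k$. The set $\Gamma=\{y:\Pi_1^\theta(y\in z)\ge\eta\}$ is determined by $A_1$ and has size at most $s/\eta$. If (2) fails, then $\Gamma$ meets $Y\setminus Z$.

Draw a pool $Y^+$ of $K^3$ independent samples from $p_\theta$. Its empirical distribution $\hat p$ has support of size $o(k)$, so it is a yes-instance. At a cost of $m^2/K^3$, we may draw $Y$ from $\hat p$. It now suffices to bound the probability that $\Gamma$ meets $Y^+\setminus Z$. At a further cost of $\delta$, replace the simulation by a real execution on $\hat p$.

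In that execution, $A_1$ is independent of the pool entries that Arthur did not draw. So $\Gamma$ meets $Y^+\setminus Z$ with probability at most $K^3(s/\eta)(2/\sqrt k)=o(1)$. ∎

**Sketches.** Given a labelling $\theta$ and a transcript, draw *sketches* $V=(V_1,\dots,V_r)$ independently as follows. Choose a length uniformly from $\{0,\dots,K^3-1\}$, and let $V_i$ be a list of that many independent draws from $\Pi_i^\theta$. We add sketches to $\mathsf R$ and define a third experiment.

- **Ideal ($\mathsf I$).** Draw $(H,Z,T)$ from $\mathsf R$. Give the light elements fresh symbols $\sigma^0$, distributed as $\mathsf C_{\rm yes}(1)$ on $Z$ and as $\mathsf C_{\rm yes}(-1)$ elsewhere. Draw $V$ using $\theta^0=(H,\sigma^0)$.

In $\mathsf I$, the transcript is independent of the symbols given $(H,Z)$.

**Lemma 11.** *The laws of $(H,Z,T,V)$ in $\mathsf R$ and $\mathsf I$ are within $O(\xi)+o(1)$.*

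*Proof.* Both laws are obtained from $(\theta,Z,T)$ by fixed randomized maps. At a cost of $2\delta'$, apply these maps in $\mathsf S$ instead.

Given $(Y,H,Z,T)$ with $Z\subseteq Y$, the laws of $\sigma$ and $\sigma^0$ differ only on $D$, where $\sigma^0_y$ is stochastically smaller. Couple them so that they agree outside $D$ and $\sigma^0_y\le\sigma_y$ on $D$. Passing from $\theta$ to $\theta^0$ then leaves the weights of tuples avoiding $D$ unchanged and can only lower the others. So (2) gives $d(\Pi_i^\theta,\Pi_i^{\theta^0})\le2m\eta$ for all $i$.

On the event of Lemma 10, the sketches can therefore be coupled to agree except with probability $rK^3\cdot2m\eta\le2/K$. ∎

Order the variables as $(H,Z),A_1,V_1,M_1,A_2,V_2,M_2,\dots,A_{r+1}$.

**Lemma 12** (Sketches suffice). *There is a law $\mathsf R'$ of $(H,Z,T,V)$, within $\delta+o(1)$ of $\mathsf R$, under which the law of each $M_i$ given its past is a kernel $G_i(\cdot\mid H,T_i,V_{\le i})$ not involving $Z$.*

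*Proof.* We first bound the information that Merlin sends. Let
$$L_i=\prod_{j\le i}\frac{\mathsf R(M_j\mid\theta,T_j)}{\mathsf R(M_j\mid T_j)},\qquad L=\frac{\mathsf R(T\mid\theta)}{\mathsf R(T)} .$$
For each $T$, the labellings with $L>k^{m+1}$ have unconditional probability at most $k^{-m-1}$ under $\mathsf R$.

Draw $\theta$ from its law in $\mathsf R$, and draw $T$ by running the simulator on independent samples from $p_\theta$. The result is within $\delta+o(1)$ of $\mathsf R$. Whatever $\theta$ is, the simulator outputs $T$ with probability at most $\sum_{y\in[k]^m}\Pr[T\mid\text{samples }y]$. These bounds sum over $T$ to $k^m$. Hence
$$\Pr_{\mathsf R}[L>k^{m+1}]\le1/k+\delta+o(1).$$

Let $\tau$ be the first $i$ with $L_i>k^{m+2}$, or $r$ if there is none. The quotient $L_\tau/L$ is the product of the ratios
$$\mathsf R(\text{message}\mid\text{earlier messages})\,/\,\mathsf R(\text{message}\mid\theta,\text{earlier messages})$$
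over all of Arthur's messages and over Merlin's messages after round $\tau$. Its expectation is at most $1$, so it exceeds $k$ with probability at most $1/k$. Thus $\Pr_{\mathsf R}[\max_iL_i>k^{m+2}]\le\delta+o(1)$.

Modify the prover as follows. When his next message would make $L_i$ exceed $k^{m+2}$, he sends a new symbol $\bot$ from then on, and Arthur gives fixed replies. Call this experiment $\tilde{\mathsf R}$. It is within $\delta+o(1)$ of $\mathsf R$.

Let $Q_i(\cdot\mid T_i)$ be the equal mixture of $\mathsf R(M_i=\cdot\mid T_i)$ and $\bot$ before an abort, and the point mass on $\bot$ afterwards. Put $B_i=(H,T_i,V_{<i})$. In $\tilde{\mathsf R}$,
$$\sum_iI(M_i;\theta\mid B_i)\le\mathbb E\ln\prod_i\frac{\tilde{\mathsf R}(M_i\mid\theta,T_i)}{Q_i(M_i\mid T_i)}\le\ln(2^rk^{m+2})=O(K^2).$$

Given $(\theta,B_i)$, the tuple $Z$ and the entries of $V_i$ are independent draws from $\Pi_i^\theta$, and they are independent of $M_i$. Writing $Z^1,Z^2,\dots$ for such draws, the chain rule gives
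$$I(M_i;Z\mid V_i,B_i)=\frac1{K^3}\sum_{j=1}^{K^3}I(M_i;Z^j\mid Z^{<j},B_i)\le\frac{I(M_i;\theta\mid B_i)}{K^3}.$$

Let $G_i$ be the law of $M_i$ given $(V_i,B_i)$ in $\tilde{\mathsf R}$. Define $\mathsf R'$ by generating the variables in order, using $G_i$ for $M_i$ and the conditional laws of $\tilde{\mathsf R}$ for everything else. Then
$$\mathrm{KL}(\tilde{\mathsf R}\,\|\,\mathsf R')=\sum_iI(M_i;Z\mid V_i,B_i)=O(1/K).$$
Pinsker's inequality completes the proof. ∎

Let $g^0(H,\sigma^0)$ be the prover who in round $i$ draws $V_i$ using $\theta^0$ and then answers according to $G_i$. Put $P_T=\prod_i\mathsf R(M_i\mid H,Z,T_i)$, so that
$$\mathsf R(H,Z,T)=\mathsf R(H,Z)\,f_T(Z)\,P_T.\tag{3}$$
Let $t=(1-\rho)/2$ and define
$$\Phi(H,Z,T)=\Big(\mathbb E_{\sigma^0}\big[(g^0_T(H,\sigma^0)/P_T)^t\big]\Big)^{1/t},$$
where $\sigma^0$ is drawn given $(H,Z)$ as in $\mathsf I$.

**Lemma 13.** $\Pr_{\mathsf R}[\Phi<0.9]=O(\xi)+o(1)$.

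*Proof.* In $\mathsf I$, the law of $M_i$ given $(H,Z,T_i,V_{\le i})$ is $\mathsf R(M_i\mid H,Z,T_i)$. So the likelihood ratio $\mathsf R'/\mathsf I$ on $(H,Z,T,V)$ factors as $XX'$. Here $X=\prod_iG_i/P_T$ comes from the prover's steps, and $X'$ comes from all other steps. Being a product of ratios of conditional laws, $X'$ satisfies $\mathbb E_{\mathsf I}X'\le1$. Hölder's inequality gives
$$1-d(\mathsf R',\mathsf I)=\mathbb E_{\mathsf I}\min(1,XX')\le\mathbb E_{\mathsf I}(XX')^{t/(1+t)}\le(\mathbb E_{\mathsf I}X^t)^{1/(1+t)}.$$

Averaging $X$ over the sketches, with $(H,Z,T,\sigma^0)$ fixed, yields $g^0_T/P_T$. By concavity and Lemmas 11 and 12,
$$\mathbb E\Phi^t\ge\mathbb E_{\mathsf I}X^t\ge1-O(\xi)-o(1).$$
Since $g^0$ is a prover strategy, (3) also gives $\mathbb E\Phi\le\mathbb E_{\mathsf I}[g^0_T/P_T]\le1$.

The function $1-x^t+t(x-1)$ is nonnegative for $x\ge0$ and bounded away from $0$ on $[0,0.9]$. Its expectation at $x=\Phi$ is $O(\xi)+o(1)$, so Markov's inequality proves the claim. ∎

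*Proof of Theorem 8.* Suppose that $\xi$ is below a small enough constant and $k$ is large. Let $\mathcal E$ be the event that Arthur accepts and $\Phi\ge0.9$. By completeness and Lemmas 9 and 13, $\mathsf R(\mathcal E)\ge0.6$.

For a channel $\mathsf C$ and a prover $g$ who sees $(H,\sigma)$, define two laws of $(H,Z,\sigma,T)$.

- $\mathsf P_{\mathsf C}$: draw $(H,Z,T)$ from $\mathsf R$ conditioned on $\mathcal E$. Then give the light elements fresh symbols, using $\mathsf C(1)$ on $Z$ and $\mathsf C(-1)$ elsewhere.
- $\mathsf Q_{\mathsf C,g}$: draw $(H,Z)$ from $\mathsf R$, draw the symbols in the same way, and run Arthur with $g$.

By (3),
$$\mathrm{KL}(\mathsf P_{\mathsf C}\,\|\,\mathsf Q_{\mathsf C,g})=\mathbb E_{\mathsf P_{\mathsf C}}\ln\frac{P_T}{\mathsf R(\mathcal E)}+\mathbb E_{\mathsf P_{\mathsf C}}\ln\frac1{g_T(H,\sigma)}.\tag{4}$$

First take $\mathsf C_{\rm mid}=\mathrm{BSC}_{\rho a}$. Let $g$ pass its symbols through $\mathrm{BSC}_\rho$, which gives them the law of $\sigma^0$, and then run $g^0$. For each $(H,Z,T)\in\mathcal E$, Lemma 5 gives $\mathbb E_\sigma\ln(g_T/P_T)\ge\ln\Phi\ge\ln0.9$. So (4) is at most $\ln(1/0.54)$.

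The first term of (4) depends on neither $\mathsf C$ nor $g$. The minimum of the second term over $g$ is the sum of conditional entropies
$$\sum_i\mathrm{Ent}_{\mathsf P_{\mathsf C}}(M_i\mid H,\sigma,T_i),$$
attained by answering according to the conditional laws of $\mathsf P_{\mathsf C}$.

Both $\mathsf C_{\rm mid}$ and $\mathsf C_{\rm no}$ begin with $\mathrm{BSC}_\rho$. They continue with $\mathrm{BSC}_a$ and $\mathrm{BEC}_{a^2}$ respectively, and under $\mathsf P_{\mathsf C}$ the channel noise is independent of $(H,Z,T)$. Applying Lemma 4 conditionally on $(H,T_i)$, we find that each entropy is no larger for $\mathsf C_{\rm no}$ than for $\mathsf C_{\rm mid}$. Hence some prover $g^*$ satisfies
$$\mathrm{KL}(\mathsf P_{\mathsf C_{\rm no}}\,\|\,\mathsf Q_{\mathsf C_{\rm no},g^*})\le\ln(1/0.54).$$

Arthur always accepts under the first law. By data processing, he accepts with probability at least $0.54$ under the second. In the second law, $(\theta,Z)$ is distributed as in Lemma 9(ii) for $\mathsf C_{\rm no}$. By that lemma and averaging, there is a no-instance $p_\theta$ on which $g^*(\theta)$ makes Arthur accept with probability at least $0.54-o(1)$. This contradicts soundness, so $\xi=\Omega(1)$. ∎

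## 5 Verifying farness with two provers

Throughout this section, $\Delta=\varepsilon_2-\varepsilon_1$.

**Theorem 14.** *For all $0\le\varepsilon_1<\varepsilon_2\le1$ and $\delta\in(0,1)$, there is a one-round protocol, in which Merlin knows only $p$ and Nimue knows only $q$, such that:*

- *(Completeness) if $d(p,q)\ge\varepsilon_2$, Arthur accepts with probability at least $1-\delta$;*
- *(Soundness) if $d(p,q)\le\varepsilon_1$, he accepts with probability at most $\delta$, even if both cheating provers know $p$ and $q$.*

*The protocol has zero-knowledge error at most $\delta$ and is perfect HIPO zero knowledge. Arthur takes $n=\lceil128\ln(2/\delta)/\Delta^2\rceil$ samples, and the communication is $O(n\log k)+\mathrm{poly}(n,\log\log k)$ bits.*

We start from a parallel version of the basic farness protocol of [CPS+26], and then hide everything except its outcome.

### 5.1 The guessing game

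Arthur picks a uniform $b\in\{0,1\}^n$. He draws $x_i\sim p$ if $b_i=0$ and $x_i\sim q$ otherwise, and reveals $x$.

An *answer* is a list of integers $e=(\tau_1,\dots,\tau_n,\tau'_1,\dots,\tau'_n)$. Let $\mathrm{Win}(b,e)=1$ if $b_i=\mathbf 1[\tau_i<\tau'_i]$ for at least a fraction $\frac{1+\varepsilon_1}2+\frac\Delta8$ of the indices, and $0$ otherwise. The honest answer is $\tau_i=\mathrm{lev}(p(x_i))$ and $\tau_i'=\mathrm{lev}(q(x_i))$, where
$$\mathrm{lev}(v)=\left\lceil\log_{1+\Delta/4}\max(1,4kv/\Delta)\right\rceil.$$
Answers are encoded in $L=O(n(\log\log k+\log(2/\Delta)))$ bits. Put $\beta=e^{-n\Delta^2/32}\le(\delta/2)^4$.

**Lemma 15.** *On a yes-instance, the honest answer wins with probability at least $1-\beta$. On a no-instance, any randomized function of $x$ wins with probability at most $\beta$.*

*Proof.* Let $S=\{y:\mathrm{lev}(p(y))<\mathrm{lev}(q(y))\}$, a subset of $\{q>p\}$. If $q(y)>p(y)$ and $y\notin S$, then $q(y)\le(1+\Delta/4)p(y)$ or $q(y)\le\Delta/(4k)$. So $q(S)-p(S)\ge d(p,q)-\Delta/2$. On a yes-instance, the honest guesses are therefore independently correct with probability at least $\frac{1+\varepsilon_1}2+\frac\Delta4$.

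Given $x$, the bits $b_i$ are independent, so the best strategy guesses each by maximum likelihood. On a no-instance, these guesses are independently correct with probability at most $\frac{1+\varepsilon_1}2$. Hoeffding's inequality gives both claims. ∎

To compute $\mathrm{Win}$, the provers need shares of $b$. Let $\ell=4(n+L)$. Draw independent uniform $v_i,v_i'\in\mathbb F_2^\ell$, and set $c_i=b_i\oplus\langle v_i,v_i'\rangle$. These shares hardly help the provers choose an answer.

**Lemma 16.** *On a no-instance, for any functions $A(x,c,v)$ and $A'(x,c,v')$ with values in $\{0,1\}^L$,*
$$\Pr[\mathrm{Win}(b,A\oplus A')=1]\le\beta+2^{-n}.$$

*Proof.* Fix $x,b,c$ and strings $y,y'\in\{0,1\}^L$, and let $v,v'$ be independent and uniform. The indicator that $\langle v_i,v'_i\rangle=b_i\oplus c_i$ for all $i$ equals
$$2^{-n}\sum_{I\subseteq[n]}(-1)^{\sum_{i\in I}(\langle v_i,v_i'\rangle+b_i+c_i)}.$$
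By Lindsey's lemma [CG88], the character of a nonempty $I$ has correlation at most $2^{-\ell/2}$ with the indicator of any rectangle in $(v,v')$. Therefore
$$\Pr_{v,v'}\big[A=y,\ A'=y',\ \forall i\ \langle v_i,v_i'\rangle=b_i\oplus c_i\big]\le2^{-n}\Pr_v[A=y]\Pr_{v'}[A'=y']+2^{-\ell/2}.$$

Multiply by $\mathrm{Win}(b,y\oplus y')$, sum over $c,y,y'$, and average over $(x,b)$. The main terms add up to the winning probability of the strategy that picks $c,v,v'$ uniformly and answers $A\oplus A'$. This is at most $\beta$ by Lemma 15. The error terms add up to at most $2^{n+2L-\ell/2}=2^{-n}$. ∎

### 5.2 Playing the game in zero knowledge

Apply Lemma 6 to
$$\Psi_c\big((v,A),(v',A')\big)=\mathrm{Win}\big((c_i\oplus\langle v_i,v'_i\rangle)_{i\le n},\ A\oplus A'\big).$$
Inner products, comparisons and counting have logarithmic-depth circuits, so $\Psi_c$ has a formula of size $\mathrm{poly}(n,L)$.

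> **Algorithm 2.** For each $j\in[n]$, the provers share independent coins $R_j$ for Lemma 6 and a uniform mask $z_j\in\{0,1\}^L$.
> 1. Arthur draws $b,x,v,v',c$ as above, and independent uniform *modes* $o,o'\in\{\text{open},\text{play}\}^n$. He sends $(x,c,v,o)$ to Merlin and $(x,c,v',o')$ to Nimue.
> 2. For each $j$, Merlin sends $R_j$ if $o_j=\text{open}$. Otherwise he sends $\mathrm{Enc}((v,A_j);R_j)$, where $A_j=(\tau,0)\oplus z_j$.
> 3. For each $j$, Nimue sends $R_j$ if $o'_j=\text{open}$. Otherwise she sends $\mathrm{Enc}'((v',A'_j);R_j)$, where $A'_j=(0,\tau')\oplus z_j$.
> 4. Arthur accepts if every $j$ passes its test.
>    - *Both open:* the two strings are equal.
>    - *Exactly one opens:* under the opened coins, the other prover's message encodes that prover's share together with some $L$-bit string.
>    - *Both play:* the two messages decode to $1$.

Arthur can perform the middle test by enumerating the $2^L$ strings. For constant $\varepsilon_1,\varepsilon_2,\delta$, this takes $\mathrm{polylog}(k)$ time.

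*Proof of Theorem 14.* The sample and communication bounds follow from the description.

**Completeness.** Honest provers always pass the first two tests. Since $A_j\oplus A'_j$ is the honest answer, they pass the third whenever that answer wins. This happens with probability at least $1-\beta$.

**Soundness.** Fix deterministic provers who are accepted with probability $\pi$ on a no-instance. For fixed $(b,x,v,v',c)$, acceptance is a $0/1$ matrix indexed by $(o,o')$. Let $\bar o,\bar o'$ be independent copies of the modes. Apply Cauchy–Schwarz twice to this matrix, and then Jensen's inequality over $(b,x,v,v',c)$. It follows that all four pairs in $\{o,\bar o\}\times\{o',\bar o'\}$ lead to acceptance with probability at least $\pi^4$.

Except with probability $(3/4)^n$, some $j$ has both $o_j\ne\bar o_j$ and $o_j'\ne\bar o_j'$. Fix the four mode strings and such a $j$.

At position $j$, Merlin's two responses consist of coins $R$ and a message. Let $A$ be the first string for which that message equals $\mathrm{Enc}((v,A);R)$, and let $A=0$ if there is none. Then $A$ is a function of $(x,c,v)$. Define $A'(x,c,v')$ from Nimue's two responses in the same way.

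Suppose all four executions accept. The execution in which both provers open $j$ shows that their coins agree. The two mixed executions show that their messages encode $(v,A)$ and $(v',A')$ under those coins. The execution in which both play then shows, by perfect correctness of decoding, that $\mathrm{Win}(b,A\oplus A')=1$. By Lemma 16,
$$\pi^4\le(3/4)^n+\beta+2^{-n}\le3\beta\le\delta^4.$$

**Zero knowledge.** The simulator performs Step 1 using $n$ samples, and then treats each $j$ independently. If both provers play, it samples a pair of encodings with output $1$, using Lemma 6. Otherwise it draws fresh coins $R_j$. If one prover plays, it encodes that prover's share together with a uniform $L$-bit string.

Given Step 1, the real positions $j$ are independent. Each of $A_j$ and $A_j'$ on its own is uniform and independent of $R_j$. So the simulation is exact whenever the honest answer wins, and its error is at most $\beta\le\delta$.

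**HIPO zero knowledge.** A prover sees only the shared coins, Arthur's message from Step 1, and its own reply. These can be generated exactly from $n$ samples and that prover's distribution. ∎

### 5.3 The sample complexity is optimal

We close with the standard two-point argument.

**Proposition 17.** *Let $\varepsilon_2\le0.9$, $\delta\le1/3$ and $k\ge20$. Any protocol for non-uniformity with completeness $1-\delta$ and soundness $\delta$ needs $\Omega(\log(1/\delta)/\Delta^2)$ samples, for any number of provers and rounds.*

*Proof.* Fix $B\subseteq[k]$ of size $\lfloor k/20\rfloor$. Let $p_\varepsilon$ be constant on $B$ and on its complement, with $p_\varepsilon(B)=|B|/k+\varepsilon$. Then $d(p_\varepsilon,u_k)=\varepsilon$ and $\mathrm{KL}(p_{\varepsilon_2}\|p_{\varepsilon_1})=O(\Delta^2)$.

On both inputs, let the provers follow their honest strategies for $p_{\varepsilon_2}$. If Arthur takes $s$ samples, data processing applied to his verdict gives
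$$s\cdot O(\Delta^2)\ge(1-2\delta)\ln\frac{1-\delta}\delta=\Omega(\log(1/\delta)).\qquad∎$$

In this range, Theorem 14 is therefore optimal up to an absolute constant. So is Theorem 7 when $\varepsilon_1\le\varepsilon_2^2/2$.
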